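\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\tr}{tr}

\title{Determinantal Landmarks for Strategyproof Regression\\ when Agents Own Data Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several agents pool their data to fit one least squares model, each can pull the fit toward its own data by misreporting labels. We ask how well least squares can be approximated, without payments, if truthful reporting must be a dominant strategy and each of $n$ agents owns an arbitrary data set in $\R^p$. We settle the dependence on $n$. For every fixed $p\ge2$, the best deterministic approximation ratio is $\Theta(n)$, and the lower bound needs only two points per agent. In contrast, a lottery over deterministic strategyproof mechanisms has ratio at most $p^2+1$, whatever the number and sizes of the data sets. For $p=2$ the optimal ratio of such lotteries is exactly $3$. Our mechanisms interpolate on Nystr\"om landmarks that are first rotated to maximize a determinant and then sampled in proportion to it. They extend to kernel ridge regression, with the information gain in place of the dimension.
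\end{abstract}

\section{Introduction}
Training data often comes from the parties who will later use the model. Each of them wants the model to be accurate on its own data, and will distort its labels if that helps. A learning rule is \emph{strategyproof} if distortion never helps. Ordinary least squares does not have this property, so one asks how much accuracy a strategyproof rule must give up.

Dekel, Fischer and Procaccia~\cite{dfp} formalized this question, with public features and private labels. Most of what is known concerns agents who own a single point. There, least absolute deviations and several relatives of the median are strategyproof~\cite{perote,dfp,cpps}. Their squared error was studied for constant functions in~\cite{fw} and for linear functions in~\cite{cpps}, and Huang et al.~\cite{huang} recently obtained tight guarantees.

Agents who own whole data sets are harder to handle, because their preferences over models are multidimensional. For the absolute loss, Dekel et al.\ give a $3$-approximation for one-parameter classes and conjecture that only dictatorships survive in higher dimension. For the squared loss, each agent's preferences are given by a quadratic form. If these forms are private, dictatorship is again unavoidable~\cite{bj,zhou}. If they are all diagonal in one basis, coordinatewise medians are strategyproof~\cite{bj}. Regression falls between these cases: the forms are public, but they have no common basis. Dictatorships, even random ones, have unbounded ratio, since the dictator decides also in directions that its data barely sees. We know of no published strategyproof mechanism with a ratio bounded in terms of $n$ and $p$ for this problem when $p\ge2$.

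We approach it through determinantal landmark selection. Li, Jegelka and Sra~\cite{ljs}, following~\cite{drvw,bw}, sample Nystr\"om landmarks in proportion to their Gram determinant. Their analysis rests on one identity: a determinant times the residual of a new point is the next larger determinant. The expected error can therefore be computed by double counting. Such landmarks are chosen without looking at labels, and interpolating on them approximates least squares within a factor $p+1$~\cite{dw}. This is still manipulable, since the owner of a landmark can use its label to improve the fit on its other points. Our remedy is to let a landmark be a linear combination of one agent's points, and to choose the combinations that \emph{maximize} the determinant. The first-order condition of this maximization turns out to imply strategyproofness. Maximal volume is a classical tool in matrix approximation~\cite{gt}, and volumes of reported locations have been used in facility location~\cite{ams,jia}.

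First, we treat least squares (Section~\ref{sec:ls}). Sampling in proportion to the maximized determinants gives ratio $p^2+1$, and truthful reporting remains dominant after the random draw is revealed. Taking the largest determinant gives a deterministic mechanism with ratio $np+1$.

Second, we treat kernel ridge regression (Section~\ref{sec:krr}). The ratio is quadratic in the information gain of the kernel matrix and does not involve the ambient dimension.

Third, we show that randomness is necessary (Section~\ref{sec:det}). For $p\ge2$, every deterministic strategyproof mechanism has ratio $\Omega(n)$. We assume neither continuity nor anonymity.

These results determine the dependence on $n$ for both kinds of mechanism. They do not determine the dependence on $p$. The best ratio of a lottery is $p+1$ for $p\le2$ (Appendix~\ref{app}), and for larger $p$ we only place it between $p+1$ and $p^2+1$.

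\section{Background and Notation}
Let $\cH$ be a real Hilbert space, either $\R^p$ or an RKHS. We write $^\top$ for adjoints, $P_E$ for the orthogonal projector onto a subspace $E$, and $\delta_i$ for the $i$-th unit vector of $\mathbb{Z}^n$.

\textbf{Strategic Regression.}
Agent $i\in[n]$ owns $N_i$ points. Their features are public and form a linear map $X_i:\cH\to\R^{N_i}$. Their labels $y_i\in\R^{N_i}$ are private, and the agent's loss is $\|X_if-y_i\|^2$. We stack these into $X$ and $y$, and put
\[
K=XX^\top,\qquad L(f)=\|Xf-y\|^2 .
\]
A deterministic mechanism, which may depend on $X$, maps reported labels to some $\hat f\in\cH$. It is \emph{strategyproof} if reporting $y_i$ minimizes the loss of agent $i$ whatever the others report. A \emph{universally strategyproof} mechanism is a lottery over deterministic strategyproof mechanisms whose probabilities do not depend on the reports. A mechanism has \emph{ratio} $\rho$ if $\E L(\hat f)\le\rho\min_fL(f)$ for all $y$.

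\textbf{Frames and Landmarks.}
A \emph{frame} is a tuple $E=(E_1,\dots,E_n)$ of subspaces $E_i\subseteq\R^{N_i}$. Its \emph{allocation} is $\bc=(\dim E_i)_i$, and $|\bc|=\sum_ic_i$. Let $Q$ be a block diagonal matrix whose $i$-th block $Q_i$ is an orthonormal basis of $E_i$. The \emph{landmarks} of $E$ are the columns of $X^\top Q$. Their Gram determinant
\[
\Delta(E)=\det(Q^\top KQ)
\]
does not depend on the choice of bases, and equals $1$ for the empty frame. Coordinate subspaces give the usual Nystr\"om landmarks. If $\Delta(E)>0$, then
\begin{equation}\label{eq:interp}
f_E(y)=X^\top Q\,(Q^\top KQ)^{-1}Q^\top y
\end{equation}
is the unique $f$ in the span of the landmarks with $P_{E_i}X_if=P_{E_i}y_i$ for all $i$. In particular, $f_E(Xf)$ is the projection of $f$ onto that span.

\section{Determinantal Landmarks for Least Squares}\label{sec:ls}
For an allocation $\bc$, let
\[
D(\bc)=\max\{\Delta(E): E\text{ has allocation }\bc\},
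\]
and fix a maximizer $E(\bc)$, which exists by compactness. Set $D(\bc)=0$ if $c_i>N_i$ for some $i$. In this section $\cH=\R^p$. Restricting to the row space, we may assume that $X$ has rank $p$, so that $D(\bc)>0$ for some $\bc$ with $|\bc|=p$.

\begin{theorem}[Least Squares]\label{thm:ls}
Consider mechanisms that choose an allocation with $|\bc|=p$ and return $f_{E(\bc)}(y)$.
\begin{enumerate}
\item[(a)] Drawing $\bc$ with probability proportional to $D(\bc)$ is universally strategyproof and has ratio $p^2+1$.
\item[(b)] Choosing $\bc$ to maximize $D(\bc)$ is strategyproof and has ratio $np+1$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas, both valid in any $\cH$. The first concerns incentives. Given a frame, let $\Pi_{-i}$ project onto the span of the landmarks of all agents other than $i$, and let
\[
R_i=X_i(I-\Pi_{-i})X_i^\top .
\]
This is the block of agent $i$ in the Nystr\"om residual left by the other agents' landmarks. Call $E$ \emph{stable} if $\Delta(E)>0$ and $R_iE_i\subseteq E_i$ for every $i$.

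\begin{lemma}\label{lem:sp}
If $E$ is stable, then $y\mapsto f_E(y)$ is strategyproof. If $D(\bc)>0$, then $E(\bc)$ is stable.
\end{lemma}
\begin{proof}
Fix $i$ and let $f_0=\Pi_{-i}f_E(y)$. The vector $f_0$ lies in the span of the other agents' landmarks and satisfies their interpolation constraints, so it does not depend on $y_i$. We can write $f_E(y)=f_0+(I-\Pi_{-i})X_i^\top q$ with $q\in E_i$. By stability, $X_if_E(y)=X_if_0+R_iq\in X_if_0+E_i$. Together with the constraint of agent $i$, this gives
\[
X_if_E(y)=P_{E_i}y_i+(I-P_{E_i})X_if_0 .
\]
Reporting $y_i'$ in place of $y_i$ thus increases the agent's loss by exactly $\|P_{E_i}(y_i'-y_i)\|^2$.

For the second claim, the Schur complement formula writes $\Delta(E)$ as $\det(Q_i^\top R_iQ_i)$ times a factor that does not involve $E_i$. If $Q_i^\top V=0$, the columns of $Q_i+tV$ are orthonormal up to $O(t^2)$. At a maximizer the derivative in $t$ vanishes, that is,
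\[
\tr\big((Q_i^\top R_iQ_i)^{-1}Q_i^\top R_iV\big)=0\qquad\text{whenever }Q_i^\top V=0 .
\]
Hence $(I-P_{E_i})R_iQ_i=0$.
\end{proof}

The second lemma replaces the determinant--residual identity of~\cite{ljs}. After maximization it survives as an inequality, in the direction that we need.

\begin{lemma}\label{lem:exch}
Let $j\in[n]$.
\begin{enumerate}
\item[(i)] If a frame $E$ has allocation $\bb$ and $h\in\cH$ is orthogonal to its landmarks, then
\[
\Delta(E)\,\|X_jh\|^2\le D(\bb+\delta_j)\,\|h\|^2 .
\]
\item[(ii)] Let $D(\bc)>0$ and $c_i\ge1$. Let $g_i$ be the value of $f_{E(\bc)}$ on labels that equal $r_i$ for agent $i$ and zero for all other agents. Then
\[
D(\bc)\|g_i\|^2\le D(\bc-\delta_i)\|r_i\|^2,\qquad
D(\bc)\|X_jg_i\|^2\le D(\bc-\delta_i+\delta_j)\|r_i\|^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Assume $X_jh\ne0$ and let $q=X_jh/\|X_jh\|$. Since $h$ is orthogonal to $X_j^\top E_j$, we have $q\perp E_j$. Adjoining $q$ to $E_j$ gives a frame with allocation $\bb+\delta_j$. It multiplies $\Delta$ by the squared distance from $X_j^\top q$ to the span of the old landmarks, which is at least $\langle X_j^\top q,h\rangle^2/\|h\|^2=\|X_jh\|^2/\|h\|^2$.

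(ii) Write $E=E(\bc)$. If $P_{E_i}r_i=0$ then $g_i=0$. Otherwise choose the basis $Q_i$ to contain the unit vector along $P_{E_i}r_i$, and let $E'$ be the frame with this vector removed. By~\eqref{eq:interp}, $g_i$ is orthogonal to the landmarks of $E'$. The cofactor formula for a diagonal entry of $(Q^\top KQ)^{-1}$ gives
\[
\|g_i\|^2=\|P_{E_i}r_i\|^2\,\Delta(E')/D(\bc).
\]
The first inequality follows from $\Delta(E')\le D(\bc-\delta_i)$. The second follows from (i) applied to $E'$ and $g_i$, after cancelling $\Delta(E')>0$.
\end{proof}

\begin{proof}[Proof (Thm.~\ref{thm:ls}).]
The allocation is chosen without the labels, so Lemma~\ref{lem:sp} gives both incentive claims. Let $f^*$ minimize $L$ and put $r=y-Xf^*$, so that $L(f)=\|r\|^2+\|X(f-f^*)\|^2$. If $|\bc|=p$ and $D(\bc)>0$, the landmarks span $\R^p$, and therefore
\[
f_{E(\bc)}(y)-f^*=f_{E(\bc)}(r)=\sum_{i:\,c_i\ge1}g_i .
\]
This sum has at most $p$ terms. Cauchy--Schwarz and Lemma~\ref{lem:exch}(ii) yield
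\begin{equation}\label{eq:main}
D(\bc)\,\|X(f_{E(\bc)}(y)-f^*)\|^2\le p\sum_{i:\,c_i\ge1}\|r_i\|^2\sum_{j=1}^nD(\bc-\delta_i+\delta_j).
\end{equation}
If $\bc$ maximizes $D$, the inner sum is at most $nD(\bc)$, which proves (b).

For (a), let $Z=\sum_{|\bc|=p}D(\bc)$. Sum~\eqref{eq:main} over $\bc$ and substitute $\bb=\bc-\delta_i$:
\[
Z\,\E\|X(\hat f-f^*)\|^2\le p\,\|r\|^2\sum_{|\bb|=p-1}\sum_{j=1}^nD(\bb+\delta_j)\le p^2Z\,\|r\|^2 .
\]
The last step holds because an allocation of size $p$ can be written as $\bb+\delta_j$ in at most $p$ ways.
\end{proof}

\paragraph{Remarks.}
The mechanism needs only the $p$ numbers $Q^\top y$ from the agents. All other work depends on the features alone. That work involves up to $n^p$ nonconvex maximizations, and we do not claim a running time polynomial in $p$. For ordinary volume sampling, the cross terms between the $g_i$ cancel by the Cauchy--Binet formula. Here a landmark moves when the allocation changes, so we use Cauchy--Schwarz instead and lose a factor $p$.

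\section{Strategyproof Kernel Ridge Regression}\label{sec:krr}
Now let $\cH$ be an RKHS. The agents' losses are unchanged, while the learner wants to minimize
\[
J(f)=L(f)+\lambda\|f\|^2,\qquad\lambda>0 .
\]
We let the number of landmarks be random. Draw an allocation of any size with probability proportional to $w(\bc)=\lambda^{-|\bc|}D(\bc)$, and return $\hat f=f_{E(\bc)}(y)$. If every agent owns one point, the landmarks form the determinantal point process with L-ensemble kernel $K/\lambda$.

\begin{theorem}[Kernel Ridge Regression]\label{thm:krr}
This mechanism is universally strategyproof. With $\Gamma=\log\det(I+eK/\lambda)$, it satisfies
\[
\E J(\hat f)\le\big(2+(1+\Gamma)^2\big)\min_fJ(f)\qquad\text{and}\qquad\E|\bc|\le\Gamma .
\]
\end{theorem}
\begin{proof}
Strategyproofness follows from Lemma~\ref{lem:sp}. Let $f^*$ minimize $J$, let $r=y-Xf^*$, and write $\|g\|_\lambda^2=\|Xg\|^2+\lambda\|g\|^2$. Then $J(f)=J(f^*)+\|f-f^*\|_\lambda^2$. Let $h$ be the component of $f^*$ orthogonal to the landmarks. Since $\hat f-f^*=-h+\sum_{i:\,c_i\ge1}g_i$,
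\[
\|\hat f-f^*\|_\lambda^2\le(|\bc|+1)\Big(\|h\|_\lambda^2+\sum_{i:\,c_i\ge1}\|g_i\|_\lambda^2\Big).
\]
Put $w^+(\bb)=w(\bb)+\sum_jw(\bb+\delta_j)$. Lemma~\ref{lem:exch} and $\|h\|\le\|f^*\|$ give
\[
w(\bc)\|h\|_\lambda^2\le w^+(\bc)\,\lambda\|f^*\|^2,\qquad
w(\bc)\|g_i\|_\lambda^2\le w^+(\bc-\delta_i)\,\|r_i\|^2 .
\]
Let $Z=\sum_\bc w(\bc)$. Summing over $\bc$, and using $J(f^*)=\|r\|^2+\lambda\|f^*\|^2$, we obtain
\[
\E\|\hat f-f^*\|_\lambda^2\le\frac{J(f^*)}{Z}\sum_\bb(|\bb|+2)\,w^+(\bb)
\le J(f^*)\,\E\big[|\bc|+2+|\bc|(|\bc|+1)\big].
\]
Hence $\E J(\hat f)\le\big(2+\E(1+|\bc|)^2\big)J(f^*)$.

It remains to bound $|\bc|$. By Cauchy--Binet, $\Delta(E)=\omega^\top K^{(|\bc|)}\omega$. Here $K^{(|\bc|)}$ is the positive semidefinite matrix of minors of $K$ of order $|\bc|$, and $\omega$ is the unit vector of maximal minors of $Q$. The vector $\omega$ is supported on the sets $S$ that contain exactly $c_i$ points of each agent $i$. So $D(\bc)$ is at most the sum of $\det K_{S,S}$ over these sets. As $Z\ge w(0)=1$,
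\[
\E e^{|\bc|}\le\sum_S(e/\lambda)^{|S|}\det K_{S,S}=e^\Gamma .
\]
Both $\log x$ and $(1+\log x)^2$ are concave and increasing on $[1,\infty)$, so Jensen's inequality completes the proof.
\end{proof}

\paragraph{Remarks.}
The information gain $\Gamma$ depends only on the spectrum of the pooled kernel matrix, and not on how the points are divided among the agents. If the eigenvalues of $K$ are at most $Ne^{-\Omega(k)}$, where $N$ is the total number of points and $k$ is the index, then the ratio is $O(\log^2(2+N/\lambda))$.

\section{A Linear Lower Bound for Deterministic Mechanisms}\label{sec:det}
We now show that the factor $n$ in Theorem~\ref{thm:ls}(b) cannot be avoided.

\begin{theorem}[Lower Bound]\label{thm:det}
Let $p\ge2$, $n\ge40$ and $m=\lfloor n/2\rfloor$. There are features, with at most two points per agent, on which no deterministic strategyproof mechanism has ratio $m/10-1$.
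\end{theorem}

Write a model as $(s,t)\in\R^2$. In our instance one group of agents essentially controls $s$, and a second group controls $t$ given $s$. A small ratio leaves no single agent with a veto over $s$. We show that the models available to the first group are then bounded above by a straight line, and that only one member of the second group can move this line.

We repeatedly use a standard fact: under a strategyproof mechanism, a \emph{coalition} of agents with the same loss function cannot gain by deviating together. To see this, restore their true reports one at a time.

The next lemma supplies the straight line. Its proof adapts the phantom voter analysis of~\cite{moulin,bj}, and the idea from~\cite{bs} that rules without a veto cannot tolerate preferences with two peaks.

\begin{lemma}\label{lem:line}
Consider $m\ge3$ agents with types $(a,\kappa)\in\R^2$ and losses $(s-a)^2-\kappa t$ over outcomes $(s,t)\in\R^2$. Suppose that a deterministic strategyproof mechanism satisfies:
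\begin{enumerate}
\item[(A)] $|t|\le M(1+|s|)$ on its range, for some constant $M$;
\item[(B)] $s=a$ whenever at least $m-1$ agents report $(a,0)$.
\end{enumerate}
Then $\tau(s)=\max\{t:(s,t)\text{ is in the closure of the range}\}$ is an affine function of $s$.
\end{lemma}
\begin{proof}
By (A) and (B), $\tau$ is finite, upper semicontinuous and of at most linear growth. It suffices to prove that $\tau$ is concave. Indeed, reflecting $t$ and $\kappa$ then shows that the lower envelope of the range is convex. The difference of the two envelopes is nonnegative and concave on $\R$, hence constant, and so $\tau$ is also convex.

\smallskip\noindent\emph{Step 1: types that care little about $t$.}
Let $0<\eta\le1$. All $O(\cdot)$ terms are uniform for $a,c,s_0$ in a bounded interval. Suppose a coalition of type $(a,\eta)$ can obtain first coordinate $s_0$ by deviating. By (A), its truthful outcome satisfies $(s-a)^2\le(s_0-a)^2+\eta M(2+|s|+|s_0|)$. This bounds $s$, and so
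\begin{equation}\label{eq:near}
(s-a)^2\le(s_0-a)^2+O(\eta).
\end{equation}
If everybody reports $(a,\eta)$, the outcome minimizes their loss over the closure of the range. Comparing it with $(a,\tau(a))$ gives
\begin{equation}\label{eq:unan}
s=a+O(\sqrt\eta),\qquad t\ge\tau(a).
\end{equation}

\smallskip\noindent\emph{Step 2: thresholds.}
For $1\le k<m$, let $h_k(a,c)$ be the first coordinate when agents $1,\dots,k$ report $(a,0)$ and the others report $(c,0)$. Then $h_k(a,a)=a$, and $h_k(a,c)$ is a point nearest to $c$ in the closure of $h_k(a,\R)$. This closure is an interval. Otherwise it has a gap $(z,z')$, say with $a\le z$. A report $c$ just right of the midpoint then yields $z'$, and the first coalition gains by reporting $c$ too. The same argument applies with the coalitions exchanged. Thus, for $a\le c$,
\[
h_k(a,c)=\min\{c,u(a)\}=\max\{a,l(c)\}
\]
for some extended real functions $u,l$. Let $a\to-\infty$ along a sequence on which $u(a)$ tends to some $\phi_k\in[-\infty,\infty]$. This gives $l(c)=\min\{c,\phi_k\}$, so
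\[
h_k(a,c)=\max\{a,\min\{c,\phi_k\}\}\qquad(a\le c).
\]
By (B), $\phi_1=\infty$ and $\phi_{m-1}=-\infty$. We claim that, whatever the remaining agents report,
\begin{align}
s&\le a+O(\sqrt\eta)&&\text{if agents $1,\dots,k$ report $(a,\eta)$ with $a\ge\phi_k$},\label{eq:left}\\
s&\ge\min\{c,\phi_k\}-O(\sqrt\eta)&&\text{if agents $k+1,\dots,m$ report $(c,\eta)$}.\label{eq:right}
\end{align}
For~\eqref{eq:left}, suppose $s>a$ and let the remaining agents switch to $(s,0)$. They can still obtain $s$, so the first coordinate does not change. The first $k$ agents can now obtain $h_k(a,s)=a$, and~\eqref{eq:near} applies. For~\eqref{eq:right}, suppose $s<\min\{c,\phi_k\}$ and let the first $k$ agents switch to $(s,0)$. The others can now obtain $h_k(s,c)=\min\{c,\phi_k\}$, and~\eqref{eq:near} applies again.

\smallskip\noindent\emph{Step 3: a type with two peaks.}
Suppose that $\tau(b)$ lies strictly below the chord of $\tau$ over an interval $[a_0,c_0]$ with $a_0<b<c_0$, and let $\beta$ be the slope of this chord. Take $\kappa>0$ large and $\alpha=(a_0+c_0-\kappa\beta)/2$. Then
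\[
\psi(s)=(s-\alpha)^2-\kappa\tau(s)
\]
satisfies $\psi(b)>\psi(a_0)=\psi(c_0)$. It is lower semicontinuous and tends to $\infty$ as $|s|\to\infty$. The loss of type $(\alpha,\kappa)$ at any outcome $(s,t)$ is at least $\psi(s)$.

Let $\psi_-$ and $\psi_+$ be the minima of $\psi$ on $(-\infty,b]$ and $[b,\infty)$. Both are below $\psi(b)$, and remain so under small changes of $\alpha$. Up to a constant, increasing $\alpha$ subtracts a positive multiple of $s-b$ from $\psi$. So for each nonempty closed $A\subseteq(-\infty,b]$, the quantity $\min_A\psi-\psi_+$ is continuous and locally strictly increasing in $\alpha$. After perturbing $\alpha$ we have $\psi_-\ne\psi_+$. Reflecting the $s$-axis if necessary, and defining the $\phi_k$ after this reflection, we may assume $\psi_-<\psi_+$. After a second perturbation, none of the numbers
\[
\psi_k=\min\{\psi(s):\phi_k\le s\le b\}\qquad(\min\emptyset=\infty)
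\]
equals $\psi_+$. Since $\psi_1=\infty$ and $\psi_{m-1}=\psi_-$, there is $k\le m-2$ with $\psi_k>\psi_+>\psi_{k+1}$.

Let $a$ attain $\psi_{k+1}$, and let $c$ be the largest point of $[b,\infty)$ that attains $\psi_+$. Let $\phi=\min\{\phi_k,b\}$, which is finite because $\psi_k\ne\psi_-$. We have $\psi>\psi_+$ on $[\phi,b]$. By lower semicontinuity there is $\gamma>0$ such that
\[
\psi>\psi_++\gamma\quad\text{on }G=[\phi-\gamma,\,b+\gamma].
\]
We call a number outside $G$ \emph{left} or \emph{right} according to its side of $G$. In particular, $a$ is left and $c$ is right.

\smallskip\noindent\emph{Step 4: a pivotal agent.}
Let $U=\{1,\dots,k\}$ have type $(\alpha,\kappa)$, let $W=\{k+2,\dots,m\}$ have type $(c,\zeta)$, and let $v$ be agent $k+1$. We will first choose $\eta$ small and then $\zeta>0$ small. Below, $o(1)$ refers to $\zeta\to0$ with $\eta$ fixed.

Let $s_R$ be the first coordinate when $v$ copies $W$. The coalition $U$ could copy $W$ as well, so~\eqref{eq:unan} gives $\psi(s_R)\le\psi_++o(1)$. Hence $s_R\notin G$ and, by the choice of $c$, $s_R\le c+o(1)$. By~\eqref{eq:right}, $s_R\ge\phi-o(1)$. So $s_R$ is right.

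Let $s_L$ be the first coordinate when $v$ copies $U$. The coalition $U\cup\{v\}$ could report $(a,\xi)$ instead. Consider the resulting outcome $(s,t)$ as $\xi\downarrow0$ with $\zeta$ fixed. Since $a\ge\phi_{k+1}$, \eqref{eq:left} gives $\limsup s\le a<c$. Since $W$ could copy this report, \eqref{eq:unan} gives
\[
\limsup\big[(s-c)^2-\zeta t\big]\le(a-c)^2-\zeta\tau(a).
\]
Therefore $\liminf t\ge\tau(a)$, and~\eqref{eq:near} for $W$ gives $\liminf s\ge a-O(\sqrt\zeta)$. It follows that $\psi(s_L)\le\psi(a)+o(1)<\psi_+$. As $\psi\ge\psi_+$ on $[\phi-\gamma,\infty)$, $s_L$ is left. Both $s_L$ and $s_R$ lie in the bounded set $\{\psi\le\psi_++1\}$.

\smallskip\noindent\emph{Step 5: a profitable deviation.}
For $\sigma\in[s_L,s_R]$, let $s(\sigma)$ be the first coordinate when $v$ reports $(\sigma,\eta)$. If $U$ copied $W$, the outcome would have $s=c+o(1)$, by (B) and~\eqref{eq:near}. It would also have $t\ge\tau(c)-o(1)$, because $v$ could copy $W$ too and obtain~\eqref{eq:unan}. Thus $\psi(s(\sigma))\le\psi_++o(1)$ uniformly in $\sigma$, and $s(\sigma)\notin G$.

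Agent $v$ can obtain both $s_L$ and $s_R$. So for small $\eta$, \eqref{eq:near} shows that $s(s_L)$ is left and $s(s_R)$ is right. Hence there are $\sigma,\sigma'\in[s_L,s_R]$ with $|\sigma-\sigma'|\le\gamma/4$ such that $s(\sigma)$ is left and $s(\sigma')$ is right. Since $s(\sigma')-s(\sigma)\ge2\gamma$, applying~\eqref{eq:near} to the type $(\sigma',\eta)$ gives
\[
\sigma'\ge\tfrac12\big(s(\sigma)+s(\sigma')\big)-O(\eta/\gamma),
\qquad\text{and so}\qquad\sigma\ge s(\sigma)+\gamma/2
\]
for small $\eta$.

Now let $v$ report $(\sigma,\eta)$, and let $s'$ be the first coordinate when $W$ copies $v$. By~\eqref{eq:right},
\[
s'\ge\min\{\sigma,\phi\}-O(\sqrt\eta)\ge s(\sigma)+\gamma/4 .
\]
The coalition $W\cup\{v\}$ can obtain $s_R\ge\sigma$, so~\eqref{eq:near} gives $s'\le s_R+O(\sqrt\eta)\le c+\gamma$. As $c-s(\sigma)\ge2\gamma$, we conclude that $|s'-c|\le|s(\sigma)-c|-\gamma/4$. For small $\zeta$ this contradicts~\eqref{eq:near} for $W$. Hence $\tau$ is concave.
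\end{proof}

\begin{proof}[Proof (Thm.~\ref{thm:det}).]
Padding with zero features, we may take $p=2$ and $n=2m$. Let $0<\varepsilon\le1$. There are $m$ \emph{line agents}. Line agent $j\in[m]$ owns the point $(-j,1)$ and has loss $(t-js-y_j)^2$. In this proof $y\in\R^m$ denotes their reports. There are also $m$ \emph{plane agents}, each owning the points $(m\varepsilon)^{-1/2}(1,0)$ and $m^{-1/2}(0,1)$. The labels of a plane agent encode an ideal model $(a,h)$, and its loss is
\[
\tfrac1m\big[(s-a)^2/\varepsilon+(t-h)^2\big].
\]
Suppose that for every $\varepsilon$ there is a deterministic strategyproof mechanism with ratio $\rho=m/10-1$. We derive a contradiction.

If a plane agent changes its reported ideal to the current outcome, then by strategyproofness the outcome does not change. Given any outcome $(s,t)$, move all plane agents to it in this way, and compare with the model $(s,t_0)$. With $S=\sum_j(t_0-js-y_j)^2$,
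\[
\tfrac m2(t-t_0)^2-S\le\sum_j(t-js-y_j)^2\le\rho\big(S+(t-t_0)^2\big).
\]
Since $m/2-\rho\ge4(\rho+1)$, every outcome satisfies
\begin{equation}\label{eq:range}
(t-t_0)^2\le\tfrac14\sum_j(t_0-js-y_j)^2\qquad\text{for all }t_0\in\R .
\end{equation}
Next, let $m-1$ plane agents report the ideal $(a,0)$, and move the remaining one to the outcome. Put $\ell=\frac1m[(s-a)^2/\varepsilon+t^2]$. Comparing with the model $(a,0)$ gives $(m-1)\ell\le\rho\big(\ell+\sum_j(ja+y_j)^2\big)$. So, for fixed $a$ and $y$,
\begin{equation}\label{eq:veto}
(s-a)^2=O(\varepsilon).
\end{equation}

We now pass to the limit $\varepsilon\to0$. Describe a plane agent by its type $(a,\kappa)$, where $\kappa=2\varepsilon h$. Up to a positive factor and an additive constant, its loss is $(s-a)^2-\kappa t+\varepsilon t^2$. We claim that for fixed types and fixed $y$, the outcome stays bounded. By~\eqref{eq:range}, it suffices to bound this loss from above for one agent. If only one type $(a,\kappa)$ is present, all plane agents could report $(a,0)$, and~\eqref{eq:range} and~\eqref{eq:veto} give the bound. Otherwise the agents of one type could copy another type, and we use induction on the number of distinct types.

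We can therefore take the pointwise limit of the mechanisms along a free ultrafilter on $\varepsilon=1,\frac12,\frac13,\dots$. The limit is strategyproof for the line agents, and for plane agents with losses $(s-a)^2-\kappa t$. It satisfies~\eqref{eq:range}, and hence (A) for each $y$. It satisfies (B) by~\eqref{eq:veto}. By Lemma~\ref{lem:line}, its range for each fixed $y$ has an affine upper envelope $\tau_y$.

If all plane agents report $(a,\kappa)$ and $\kappa\downarrow0$, the outcome tends to $(a,\tau_y(a))$. Let $y$ and $y'$ differ only in coordinate $j$, with $y_j<y_j'$. Define the affine functions
\[
d(a)=\tau_{y'}(a)-\tau_y(a),\qquad\mu(a)=\tfrac12\big(\tau_y(a)+\tau_{y'}(a)\big)-ja .
\]
The two incentive constraints of line agent $j$ give, for all $a$,
\[
d(a)\,(\mu(a)-y_j)\ \ge\ 0\ \ge\ d(a)\,(\mu(a)-y_j').
\]
Thus $d\ge0$ on $\R$, so $d$ is constant. If $d>0$, then $y_j\le\mu\le y_j'$ on $\R$, so $\mu$ is constant and $\tau_y$ has slope $j$.

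Consequently all the $\tau_y$ have the same slope, and only a line agent whose index equals this slope can affect $\tau_y$. So there is $j\in[m]$ such that $\tau_y$ depends on $y_j$ alone. For $y=(1,\dots,1)$, \eqref{eq:range} with $t_0=1$ gives $\tau_y(0)=1$. For $y_j=1$ and all other labels zero, \eqref{eq:range} with $t_0=0$ gives $\tau_y(0)\le\frac12$. This is a contradiction.
\end{proof}

\paragraph{Remarks.}
The second point per agent is essential. With one point each, minimize $\sum_i\sqrt{h_i}\,|X_if-y_i|$, where the $h_i$ are the leverage scores of $X$. With suitable tie-breaking this is strategyproof~\cite[Theorem~1]{cpps}. For $z=X(\hat f-f^*)$ we have $|z_i|\le\sqrt{h_i}\,\|z\|$, and hence
\[
\|z\|\le\sum_i\sqrt{h_i}\,|z_i|\le2\sum_i\sqrt{h_i}\,|r_i|\le2\sqrt p\,\|r\| .
\]
So the ratio is at most $4p+1$, independently of $n$. See~\cite{huang} for tight bounds in that setting.

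\section{Conclusion}
Maximizing a Nystr\"om determinant within each agent's data makes interpolation strategyproof, and sampling by the maximized determinant makes it accurate. For agents who own arbitrary data sets, this gives a ratio independent of the number of agents, in both linear and kernel regression. Deterministic mechanisms lose a factor $\Theta(n)$ in every fixed dimension $p\ge2$. It remains open whether lotteries can reach $p+1$ for $p\ge3$, and whether they can be computed in time polynomial in $p$. Our results concern the squared loss and do not address the absolute loss conjecture of~\cite{dfp}.

\begin{thebibliography}{99}
\bibitem{ams} H.~Aziz, S.~Mackenzie, and M.~Suzuki. Anchoring for truthfulness: The random-anchor volume mechanism for multi-facility location. arXiv:2608.16550, 2026.
\bibitem{bw} M.-A.~Belabbas and P.~J.~Wolfe. Spectral methods in machine learning and new strategies for very large datasets. \emph{PNAS}, 106, 2009.
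\bibitem{bs} D.~Berga and S.~Serizawa. Maximal domain for strategy-proof rules with one public good. \emph{J.\ Economic Theory}, 90, 2000.
\bibitem{bj} K.~C.~Border and J.~S.~Jordan. Straightforward elections, unanimity and phantom voters. \emph{Rev.\ Economic Studies}, 50, 1983.
\bibitem{cpps} Y.~Chen, C.~Podimata, A.~D.~Procaccia, and N.~Shah. Strategyproof linear regression in high dimensions. In \emph{EC}, 2018. arXiv:1805.10693.
\bibitem{dfp} O.~Dekel, F.~Fischer, and A.~D.~Procaccia. Incentive compatible regression learning. \emph{J.\ Computer and System Sciences}, 76:759--777, 2010.
\bibitem{dw} M.~Derezi\'nski and M.~K.~Warmuth. Reverse iterative volume sampling for linear regression. \emph{JMLR}, 19, 2018.
\bibitem{drvw} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2, 2006.
\bibitem{fw} M.~Feldman and Y.~Wilf. Strategyproof facility location and the least squares objective. In \emph{EC}, 2013.
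\bibitem{gt} S.~A.~Goreinov and E.~E.~Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemporary Mathematics}, 280, 2001.
\bibitem{huang} Y.~Huang, Y.~Pan, M.~Mitzenmacher, M.~Tambe, and Y.~Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.
\bibitem{jia} J.~Jia. Product gap mechanisms for multi-facility location. arXiv:2608.19633, 2026.
\bibitem{ljs} C.~Li, S.~Jegelka, and S.~Sra. Fast DPP sampling for Nystr\"om with application to kernel methods. In \emph{ICML}, 2016.
\bibitem{moulin} H.~Moulin. On strategy-proofness and single peakedness. \emph{Public Choice}, 35, 1980.
\bibitem{perote} J.~Perote and J.~Perote-Pe\~na. Strategy-proof estimators for simple regression. \emph{Mathematical Social Sciences}, 47, 2004.
\bibitem{zhou} L.~Zhou. Impossibility of strategy-proof mechanisms in economies with pure public goods. \emph{Rev.\ Economic Studies}, 58, 1991.
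\end{thebibliography}

\appendix
\section{The Exact Ratio in Dimension Two}\label{app}
For $p=1$, Theorem~\ref{thm:ls}(a) already gives ratio $p+1$. For $p=2$ we recover the Cauchy--Binet cancellation of~\cite{dw} by also using stable frames that are not maximizers.

\begin{proposition}
For $p=2$ there is a universally strategyproof mechanism with ratio $3$.
\end{proposition}
\begin{proof}
We may assume that $X$ has rank two, and change coordinates so that $X^\top X=I$. We build a list of stable frames.

For each agent $i$ whose $X_i$ has rank two, list the frame in which $E_i$ is the range of $X_i$ and all other subspaces are zero. It is stable, because $R_i=X_iX_i^\top$.

For each pair $i<j$, the positive semidefinite matrices $X_i^\top X_i$ and $X_j^\top X_j$ are simultaneously diagonalizable by congruence. So there are a basis $v_1,v_2$ of $\R^2$, and orthonormal bases of the two label spaces, in which each of $X_i,X_j$ has at most one nonzero row along $v_1$, at most one along $v_2$, and no other nonzero row. List each frame that takes a nonzero row along $v_1$ from one of the two agents and a nonzero row along $v_2$ from the other. If $i$ is the first of these agents, the range of $R_i$ is $X_iv_2^\perp=E_i$, and likewise for the second. So these frames are stable.

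Let $Y$ be any matrix of the same shape as $X$. By Cauchy--Binet, $\det(Y^\top Y)$ is the sum of the squared $2\times2$ minors of $Y$. Group these minors by the owners of their two rows. The sum within a group does not change under orthogonal changes of basis in the owners' label spaces. Evaluating each group in the bases used for its frames gives
\[
\sum_{E\text{ listed}}\det(Q^\top Y)^2\le\det(Y^\top Y),
\]
with equality for $Y=X$, since the omitted minors of $X$ vanish. Hence the numbers $\Delta(E)=\det(Q^\top X)^2$ sum to one. Draw $E$ with probability $\Delta(E)$ and return $f_E(y)$. By Lemma~\ref{lem:sp} this is universally strategyproof.

Let $r=y-Xf^*$, and let $Y_k$ be $X$ with column $k$ replaced by $r$. Since $X^\top r=0$, we have $\det(Y_k^\top Y_k)=\|r\|^2$. By Cramer's rule, coordinate $k$ of $f_E(y)-f^*$ equals $\det(Q^\top Y_k)/\det(Q^\top X)$. Therefore $\E\|\hat f-f^*\|^2\le2\|r\|^2$, and $\E L(\hat f)\le3\|r\|^2$.
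\end{proof}

The matching lower bound needs only one point per agent. Its instance also appears in~\cite{huang}. We claim no novelty for it and include a proof for completeness.

\begin{proposition}
For $n\ge p+1$, there are features on which every universally strategyproof mechanism has ratio at least $p+1$.
\end{proposition}
\begin{proof}
Padding with zero features, take $n=p+1$. Give each agent one point, such that the range of $X$ is $\{z:\sum_iz_i=0\}$. Consider a mechanism with finite ratio $\rho$, and let $\ell_i(y)=\E(y_i-X_i\hat f(y))^2$. An agent with label $y_i-1$ does not gain by reporting $y_i$, so
\[
\ell_i(y-\delta_i)\le\ell_i(y)-2\,\E\big(y_i-X_i\hat f(y)\big)+1 .
\]
On the level set $\Lambda_q=\{y\in\mathbb{Z}^n:\sum_iy_i=q\}$, summing over $i$ gives
\[
\sum_i\big(\ell_i(y)-\ell_i(y-\delta_i)\big)\ge2q-n .
\]
On $\Lambda_q$ we also have $\min L=q^2/n$, so $0\le\sum_i\ell_i\le\rho q^2/n$. Take a translation invariant mean on the lattice $\Lambda_0$, for instance an ultrafilter limit of averages over large boxes, and transport it to each coset $\Lambda_q$. The mean $\bar\ell(q)$ of $\sum_i\ell_i$ satisfies $\bar\ell(0)=0$ and $\bar\ell(q)-\bar\ell(q-1)\ge2q-n$. Thus $\rho q^2/n\ge q(q+1)-nq$, and letting $q\to\infty$ gives $\rho\ge n$.
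\end{proof}

\end{document}
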